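# The Curse of Dimensionality for Nonlinear PDEs with Polynomial Solutions: A Sharp Exponent on the Sphere, Attained by Kernel/GP Collocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for kernel and Gaussian process (GP) PDE solvers suggest that the curse of dimensionality disappears once the solution is regular enough. We show that this can fail for nonlinear equations, even when the solution is a polynomial of fixed degree. We consider $u-\frac1d\Delta u-H(x,\nabla u)=f$ on the unit sphere $\mathbb S^d$, with a known Hamiltonian that is $\beta$-Lipschitz in the gradient. We count the exact evaluations of $f$ that an adaptive randomized algorithm needs to approximate $u$ in $L^2$, given that $u$ lies in the unit ball of a reproducing kernel Hilbert space. In the worst case over $H$, as $d\to\infty$ and then the tolerance tends to zero, this number has exponential growth rate $\frac12\log(1+\beta^2)$. The rate is the same for the Gaussian kernel and for every Matérn kernel with $\nu>2$, at fixed lengthscale. Every smaller rate is already exceeded for polynomial solutions of some fixed degree. Kernel collocation at uniform random points attains the rate.

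We also prove exponential lower bounds for the quadratic Hamiltonian with solutions of polynomially bounded Matérn norm, and for two examples with quartic solutions. These are a fully nonlinear equation with ellipticity ratio arbitrarily close to one, in odd dimensions at tolerance $1/d$, and the evaluation at one point of the solution of a Dirichlet problem in the ball.

## 1. Introduction

Neural networks and kernel methods are now routinely applied to nonlinear PDEs in tens or hundreds of dimensions. A successful experiment of this kind can mean either that the method overcomes the curse of dimensionality or that the test problem did not have it.

Batlle, Chen, Hosseini, Owhadi and Stuart [3] draw attention to this distinction in their analysis of the kernel collocation method of [6]. They assume that the PDE is stable and that its solution belongs to a reproducing kernel Hilbert space (RKHS). For $M$ random collocation points they obtain errors of order $M^{-\gamma/d}$, up to logarithms, where $\gamma$ measures regularity. When $\gamma\ge d/2$ this is at least the Monte Carlo rate, and they conclude that sufficiently regular solutions are free of the curse [3, Sec. 3.5]. They also ask whether neural solvers break the curse or only benefit from its absence [3, Sec. 1.2.3].

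The constants in these estimates depend on $d$. The goal of this article is to determine the full dependence on dimension, at the exponential scale, for a class of Hamilton–Jacobi–Bellman (HJB) equations. The answer depends on the strength of the nonlinearity and is the same throughout a wide range of regularity classes.

### 1.1. Our Contributions

Our principal model is

$$
\mathcal P(u^\star):=u^\star-\tfrac1d\Delta u^\star-H(x,\nabla u^\star)=f\quad\text{on }\mathbb S^d\subset\mathbb R^{d+1},\tag{1.1}
$$

where $H$ is $\beta$-Lipschitz in its second argument. On the sphere of radius $\sqrt d$ this equation has unit viscosity and Lipschitz constant $\beta\sqrt d$, the size of a control with $d$ components of size $\beta$. The solver knows $H$ and accesses $f$ through exact point evaluations. Our results are as follows.

1. **The exact exponent.** Suppose that $u^\star$ lies in the unit ball of an RKHS covered by Assumption 2.1. In the worst case over $H$, and in the limit of small fixed tolerance, the number of evaluations required is $(1+\beta^2)^{d/2}$ to leading exponential order. The lower bound uses smooth convex Hamiltonians and polynomial solutions whose degree does not grow with $d$. It applies to all adaptive randomized algorithms, including neural ones (Theorem 2.2).

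2. **Optimality of kernel collocation.** The method of [3, 6] with uniform random points attains this exponent. The main ingredient is a stability estimate whose constant has the sharp exponential order. For convex $H$, a convex program also attains the exponent (Section 3).

3. **The tractability threshold.** If $\beta=\beta_d$, the worst-case number of evaluations is polynomial in the dimension and the inverse tolerance exactly when $d\beta_d^2=O(\log d)$. Restricting to quadratic solutions leaves this threshold unchanged (Corollary 4.3).

4. **Other equations.** For the quadratic Hamiltonian, which appears in the experiment of [3, Sec. 4.3], the complexity of (1.1) is superexponential on Matérn balls of polynomial radius (Theorem 4.5). We also construct a convex fully nonlinear equation and a Dirichlet problem in the ball that have exponential complexity for quartic solutions (Theorems 4.6 and 4.7).

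These results count evaluations, and we make no claim about the cost of solving the nonconvex collocation problem. The exact exponent is proved only on the sphere and only in the worst case over $H$. The theorems of [3] concern fixed $d$ and are not contradicted. Our results show that the constants in such theorems can grow exponentially with $d$, for every possible solver.

### 1.2. Relevant Literature

#### 1.2.1. Kernel and Gaussian Process Solvers for PDEs

Further analyses of nonlinear kernel collocation include [2] and, for HJB equations, [16]. For linear equations, greedy point selection improves the rate by a factor with a dimension-independent exponent [11]. Our concern is the joint dependence on $d$ and $M$, together with lower bounds for arbitrary solvers.

#### 1.2.2. High-dimensional PDEs

Beretti et al. [5] prove polynomial tractability for semilinear heat equations with gradient-dependent nonlinearities, under dimension-independent Lipschitz bounds at unit viscosity. In our scaling this corresponds to $d\beta^2=O(1)$. Wang et al. [18] show that stability of HJB equations with respect to an $L^p$ residual can require $p$ to grow with the dimension.

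Our upper bound combines the adjoint method for Hamilton–Jacobi equations [7, 9], the sharp Sobolev inequality [4], and a standard argument from learning theory [1]. The convex program follows the constraint sampling approach of de Farias and Van Roy [8].

#### 1.2.3. The Curse of Dimensionality

Uniform approximation of infinitely differentiable functions can be intractable [17], and hiding a function in a spherical cap is a standard way to prove lower bounds [14]. Polynomials of fixed degree, however, form a space of dimension $d^{O(1)}$ and are recovered exactly from that many of their own values. Our lower bounds for such solutions must therefore come from the PDE.

The closest precedents are in reinforcement learning. Long and Han [13] exhibit the curse for decision processes with noisy rewards in an RKHS. Weisz, Amortila and Szepesvári [19] prove exponential lower bounds when the optimal action-value function lies in a known low-dimensional space, using a discrete process with exponentially many actions. Here the operator is a fully known uniformly elliptic differential operator, the data are exact, and the exponent is determined. In some constructions we fit the equation to a prescribed function, an idea familiar from [15].

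### 1.3. Outline of the Article

Section 2 describes the method and states the main theorem. Section 3 contains the error analysis and Section 4 the lower bounds. We conclude in Section 5. Appendices A and B collect auxiliary results.

## 2. Kernel Methods for HJB Equations

### 2.1. Solving HJB Equations

Throughout, $d\ge3$ and $\mu$ is the uniform probability measure on $\mathbb S^d$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Derivatives on the sphere are Riemannian.

**Assumption 2.1.**

- **(A1)** $H$ is continuous on the tangent bundle and $|H(x,\xi)-H(x,\xi')|\le\beta|\xi-\xi'|$. We denote this class by $\mathcal H(d,\beta)$.
- **(A2)** The kernel is $K(x,y)=\sum_{j\ge0}c_j(x\cdot y)^j$, where the $c_j>0$ do not depend on $d$ and $\kappa_0^2:=\sum_j(1+3j^2)c_j<\infty$.

Condition (A2) holds for the restrictions to the sphere of the Gaussian kernel, the inverse quadratic kernel and the Matérn kernels with $\nu>2$, at any fixed lengthscale. The Matérn case is treated in Appendix B. Let $\mathcal U$ be the RKHS of $K$, let $B_R$ be its closed ball of radius $R$, and let $\Pi_k$ denote the polynomials of degree at most $k$.

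The kernel has the feature map $x\mapsto(\sqrt{c_j}\,x^{\otimes j})_j$. Hence, for a tensor $T$ with Frobenius norm $|T|$ and a unit vector $w$,

$$
\|\langle T,x^{\otimes j}\rangle\|_{\mathcal U}\le c_j^{-1/2}|T|,\qquad \|(w\cdot x)^j\|_{\mathcal U}\le c_j^{-1/2}.\tag{2.1}
$$

Along a unit speed geodesic, the first two derivatives of $x^{\otimes j}$ have squared norms $j$ and $3j^2-2j$, as one sees by differentiating $\cos^j(s-s')$. The feature map is therefore $C^2$, and $\mathcal U\subset C^2(\mathbb S^d)$. Point values and first and second derivatives along such geodesics are functionals of norm at most $\kappa_0$. Define

$$
|v|_x:=|v(x)|+\tfrac1d|\Delta v(x)|+\beta|\nabla v(x)|,\qquad \kappa:=(2+\beta)\kappa_0 .
$$

Then

$$
|\mathcal P(u)(x)-\mathcal P(v)(x)|\le|u-v|_x\le\kappa\|u-v\|_{\mathcal U}.\tag{2.2}
$$

Evaluating at the extrema of $u-v$ gives, for any $H$ and any $u,v\in C^2$,

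$$
\|u-v\|_\infty\le\|\mathcal P(u)-\mathcal P(v)\|_\infty.\tag{2.3}
$$

Thus both the operator and its inverse satisfy dimension-free Lipschitz bounds.

Given $u^\star\in\mathcal U$, $f=\mathcal P(u^\star)$ and points $x_1,\dots,x_M$, the kernel collocation solution of [3, 6] is any minimizer $u^\dagger$ of

$$
\underset{u\in\mathcal U}{\text{minimize}}\ \ \|u\|_{\mathcal U}\quad\text{s.t.}\quad\mathcal P(u)(x_i)=f(x_i),\quad i=1,\dots,M.\tag{2.4}
$$

The constraints depend continuously on finitely many bounded linear functionals, and $u^\star$ is feasible. Minimizers therefore exist, and they satisfy $\|u^\dagger\|_{\mathcal U}\le\|u^\star\|_{\mathcal U}$.

If $H$ is convex in $\xi$ and $u^\star\in B_R$, we also consider a minimizer $u^\ddagger$ of the convex program

$$
\underset{u\in B_R}{\text{minimize}}\ \int u\,d\mu\quad\text{s.t.}\quad\mathcal P(u)(x_i)\ge f(x_i),\quad i=1,\dots,M.\tag{2.5}
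$$

### 2.2. Counting Evaluations

An *algorithm* knows $\mathcal P$ and a class $\mathcal C$ that contains $u^\star$. It evaluates $f=\mathcal P(u^\star)$ at points that depend measurably on the previous answers and on a random seed. It then returns a function $\hat u$. Let $N(\varepsilon;\mathcal P,\mathcal C)$ be the least number of evaluations with which some algorithm achieves

$$
\mathbb P\big(\|\hat u-u^\star\|_2\le\varepsilon\big)\ge\tfrac34\qquad\text{for every }u^\star\in\mathcal C.
$$

**Theorem 2.2.** *Fix a kernel satisfying (A2) and $\beta>0$, and put $E(\beta):=\frac12\log(1+\beta^2)$.*

*(i) Let $\gamma>E(\beta)$, and let $R_d\ge\varepsilon_d>0$ satisfy $\log(R_d/\varepsilon_d)=o(d)$. For all large $d$, every $H\in\mathcal H(d,\beta)$ and every $u^\star\in B_{R_d}$, the method (2.4) with $\lceil e^{\gamma d}\rceil$ independent uniform points satisfies $\|u^\dagger-u^\star\|_2\le\varepsilon_d$ with probability at least $3/4$.*

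*(ii) Let $\gamma<E(\beta)$. There are $k\in\mathbb N$ and $\varepsilon_0>0$ such that, for all large $d$, some smooth convex Hamiltonian $H(\xi)=h_d(|\xi|)$ in $\mathcal H(d,\beta)$ satisfies*

$$
N(\varepsilon_0;\mathcal P,B_1\cap\Pi_k)\ge e^{\gamma d}.
$$

*In particular, with $N_d(\varepsilon):=\sup_{H\in\mathcal H(d,\beta)}N(\varepsilon;\mathcal P,B_1)$,*

$$
\lim_{\varepsilon\to0}\liminf_{d\to\infty}\frac{\log N_d(\varepsilon)}d=\lim_{\varepsilon\to0}\limsup_{d\to\infty}\frac{\log N_d(\varepsilon)}d=\frac12\log(1+\beta^2).
$$

Part (i) is proved in Section 3.2 and part (ii) in Section 4.2.

## 3. Error Analyses

### 3.1. Stability with an Explicit Constant

Random collocation makes the residual small outside a set of small measure. Estimate (2.3) cannot use this information, so we replace it by an integral estimate. For $q>1$ put

$$
p:=\frac q{q-1},\qquad\Gamma_q:=\Big(1+\frac{d}{d-2}\,p^2\beta^2\Big)^{d/2}.
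$$

**Proposition 3.1.** *Suppose (A1) holds. For all $q>1$ and $u,v\in C^2(\mathbb S^d)$,*

$$
\|(u-v)_+\|_2\le\Gamma_q^{1/(2q)}\,\big\|(\mathcal P(u)-\mathcal P(v))_+\big\|_{2q}.
$$

*Proof.* Put $e=u-v$ and $r=\mathcal P(u)-\mathcal P(v)$. Let

$$
b=\big(H(x,\nabla u)-H(x,\nabla v)\big)\frac{\nabla e}{|\nabla e|^2},
$$

with $b=0$ where $\nabla e=0$. Then $|b|\le\beta$ and

$$
Le:=e-\tfrac1d\Delta e-b\cdot\nabla e=r.
$$

By mollification and projection onto the tangent spaces, $b$ is an $L^{2q}$ limit of smooth tangent fields bounded by $\beta$. The corresponding functions $Le$ converge to $r$ in $L^{2q}$. It thus suffices to prove $\|e_+\|_2\le\Gamma_q^{1/(2q)}\|(Le)_+\|_{2q}$ for smooth $b$.

*Step 1: the adjoint equation.* The operator $L$ is injective by the maximum principle and has index zero. Hence $L$ and its adjoint are invertible on $C^\infty(\mathbb S^d)$. Let $m$ solve

$$
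m-\tfrac1d\Delta m+\operatorname{div}(bm)=1.\tag{3.1}
$$

For smooth $g\ge0$ we have $\int gm\,d\mu=\int L^{-1}g\,d\mu\ge0$. So $m\ge0$, and taking $g=1$ gives $\int m\,d\mu=1$. At a zero of $m$ the left side of (3.1) would be nonpositive, so $m>0$.

The function $e_+^2$ belongs to $W^{2,\infty}$, and almost everywhere

$$
L(e_+^2)\le e_+^2+2e_+(r-e)=2e_+r-e_+^2\le r_+^2 .
$$

Integrating against $m$ gives

$$
\|e_+\|_2^2\le\int r_+^2\,m\,d\mu\le\|m\|_p\,\|r_+\|_{2q}^2.\tag{3.2}
$$

*Step 2: an energy estimate.* Let $J=\int m^{p-2}|\nabla m|^2d\mu$. Testing (3.1) with $m^{p-1}$ yields

$$
\|m\|_p^p+\frac{p-1}dJ=(p-1)\int m^{p-1}\,b\cdot\nabla m\,d\mu+\int m^{p-1}d\mu.
$$

Since $\|m\|_p\ge1$, the last integral is at most $\|m\|_p^{p-1}\le\|m\|_p^p$. The Cauchy–Schwarz inequality now gives $J\le d\beta J^{1/2}\|m\|_p^{p/2}$, that is, $J\le d^2\beta^2\|m\|_p^p$.

*Step 3: the Sobolev inequality.* Aubin's sharp inequality on the sphere (see [4]) states that

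$$
\|g\|_{2d/(d-2)}^2\le\|g\|_2^2+\frac4{d(d-2)}\|\nabla g\|_2^2 .
$$

Take $g=m^{p/2}$, for which $\|\nabla g\|_2^2=p^2J/4$. By Step 2,

$$
\|m\|_{pd/(d-2)}^p\le\Gamma_q^{2/d}\|m\|_p^p .
$$

Interpolation with $\|m\|_1=1$ gives $\|m\|_p\le\|m\|_{pd/(d-2)}^\vartheta$, where $\vartheta/(1-\vartheta)=(p-1)d/2$. The last two bounds imply $\|m\|_p\le\Gamma_q^{(p-1)/p}=\Gamma_q^{1/q}$. Substituting in (3.2) completes the proof. ∎

### 3.2. Error Bounds for Kernel Collocation

**Theorem 3.2.** *Suppose Assumption 2.1 holds and $u^\star\in B_R$. Let $\varepsilon>0$, $q>1$, $\eta\in(0,1)$ and $Z:=1+8\kappa R/\varepsilon$. Draw $M$ independent points from $\mu$, where*

$$
M\ge C\,\Gamma_q\,Z^{2q+2}\big(d+\log(2M/\eta)\big)\tag{3.3}
$$

*and $C$ is a sufficiently large absolute constant. With probability at least $1-\eta$, every minimizer of (2.4) satisfies $\|u^\dagger-u^\star\|_2\le\varepsilon$. If $H$ is convex in $\xi$, then on the same event every minimizer of (2.5) satisfies $\|u^\ddagger-u^\star\|_1\le\varepsilon$.*

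*Proof.* Apply Lemma A.1 with $\tau=\varepsilon/4$. By (3.3), the number $\delta$ in that lemma satisfies $\Gamma_q\delta\le Z^{-2q}$. We work on the event of the lemma.

Let $u\in B_R$ satisfy $\mathcal P(u)(x_i)\ge f(x_i)$ for all $i$. The function

$$
\mathcal P(u^\star-\tau)-\mathcal P(u)=f-\mathcal P(u)-\tau
$$

is positive on a set of measure at most $\delta$, and it is at most $2\kappa R$ by (2.2). Proposition 3.1 gives

$$
\|(u^\star-u)_+\|_2\le\tau+2\kappa R\,(\Gamma_q\delta)^{1/(2q)}\le\varepsilon/2.\tag{3.4}
$$

In the same way, if $u\in B_R$ and $\mathcal P(u)(x_i)\le f(x_i)$ for all $i$, then $\|(u-u^\star)_+\|_2\le\varepsilon/2$. Both bounds apply to $u^\dagger$, which proves the first claim.

Since $u^\star$ is feasible for (2.5), we have $\int(u^\ddagger-u^\star)\,d\mu\le0$. Hence $\|u^\ddagger-u^\star\|_1\le2\|(u^\star-u^\ddagger)_+\|_1\le\varepsilon$ by (3.4). ∎

*Proof of Theorem 2.2(i).* Fix $q$ so large that $\frac12\log(1+p^2\beta^2)<\gamma$. Since $Z=e^{o(d)}$, condition (3.3) holds with $M=\lceil e^{\gamma d}\rceil$ and $\eta=1/4$ for all large $d$. ∎

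The convex program attains the same exponent in $L^2$, because $\|u^\ddagger-u^\star\|_2^2\le2\kappa_0R\,\|u^\ddagger-u^\star\|_1$.

**Remark 3.3 (Linear equations).** If $H(x,\xi)=b(x)\cdot\xi$ with $b$ smooth, then the density $m$ in (3.1) is determined by the operator alone. We may then draw the collocation points from $m\,d\mu$. Lemma A.1 and the first inequality in (3.2) show that $M\ge CZ^4(d+\log(2M/\eta))$ points suffice. These linear equations thus have polynomial complexity for every fixed $\beta$. In the nonlinear case, $m$ depends on the unknown solution.

## 4. Lower Bounds

### 4.1. An Abstract Framework for Obtaining Lower Bounds

All our lower bounds come from well separated solutions whose source terms agree outside a small set. The following standard argument turns such a family into a complexity bound.

**Lemma 4.1.** *Let $\mathcal C$ contain $u_0$ and a measurable family $u_w$ indexed by a random variable $w$. Suppose that $\|u_w-u_0\|_2>2\varepsilon$ for all $w$, and that*

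$$
\mathbb P_w\big(\mathcal P(u_w)(x)\ne\mathcal P(u_0)(x)\big)\le\varrho\qquad\text{for every }x.
$$

*Then $N(\varepsilon;\mathcal P,\mathcal C)\ge1/(2\varrho)$. The same holds on any domain and with any seminorm in place of $\|\cdot\|_2$.*

*Proof.* Run an admissible algorithm that uses $N$ evaluations on both $u_0$ and $u_w$, with a common seed independent of $w$. With probability at least $1/2$ both runs succeed, in which case their outputs differ. The two source terms must then differ at some point queried in the run on $u_0$. Those points are independent of $w$, so this has probability at most $N\varrho$. ∎

For $w$ uniform on $\mathbb S^d$, a unit vector $x$ and $0<s<1$, we will use

$$
\mathbb P_w(|w\cdot x|>s)\le(1-s^2)^{d/2}.\tag{4.1}
$$

To see this, write $s=\cos\theta$. The substitution $\sin\phi=\sin\theta\sin\psi$ gives $\int_0^\theta\sin^{d-1}\phi\,d\phi\le\sin^d\theta\int_0^{\pi/2}\sin^{d-1}\psi\,d\psi$.

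**Example 4.2 (A Bellman equation with quadratic solutions).** Put $\lambda=\frac32+\frac1d\le2$ and consider the Hamiltonian

$$
H(\xi)=\max_{|a|\le\beta}\Big\{a\cdot\xi-\sqrt{\lambda^2+|a|^2}\Big\}.
$$

It is convex and $\beta$-Lipschitz. For $|\xi|\le\beta/\sqrt{\lambda^2+\beta^2}$ the unconstrained maximizer is admissible, and $H(\xi)=-\lambda\sqrt{1-|\xi|^2}$.

Let $t=w\cdot x$ and $u_w=t^2$. Since $\Delta t^2=2-2(d+1)t^2$ and $|\nabla t|^2=1-t^2$,

$$
u_w-\tfrac1d\Delta u_w=2\lambda t^2-\tfrac2d,\qquad1-|\nabla u_w|^2=(1-2t^2)^2 .
$$

If $|t|\le s:=\beta/(2\sqrt{4+\beta^2})$, then $|\nabla u_w|\le2s\le\beta/\sqrt{\lambda^2+\beta^2}$, and so

$$
\mathcal P(u_w)=2\lambda t^2-\tfrac2d+\lambda(1-2t^2)=\lambda-\tfrac2d .
$$

The constant $u_0=-2/d$ has this same source term everywhere, and $\|u_w-u_0\|_2>2/d$. Put $R_0=\max\{1,c_0^{-1/2},c_2^{-1/2}\}$. Lemma 4.1, (2.1) and (4.1) give

$$
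N\big(1/d;\mathcal P,B_{R_0}\cap\Pi_2\big)\ge\frac12\exp\Big(\frac{d\beta^2}{8(4+\beta^2)}\Big).\tag{4.2}
$$

The two solutions resemble the two roots of a scalar Riccati equation in linear-quadratic control. Both solve the same equation near the equator, and the data that select one of them lie in two caps of exponentially small measure.

We will normalize solutions by the scaling

$$
u\mapsto\sigma u,\qquad f\mapsto\sigma f,\qquad H(\xi)\mapsto\sigma H(\xi/\sigma),\qquad\sigma>0.\tag{4.3}
$$

It preserves (1.1), as well as the smoothness, convexity and Lipschitz constant of $H$.

**Corollary 4.3.** *Suppose (A2) holds, let $\beta_d>0$, and let $\mathcal C$ be either $B_1$ or $B_1\cap\Pi_2$. There is a constant $C$ such that*

$$
\sup_{H\in\mathcal H(d,\beta_d)}N(\varepsilon;\mathcal P,\mathcal C)\le C(d/\varepsilon)^C\qquad\text{for all }d\ge3,\ 0<\varepsilon<1
$$

*if and only if $d\beta_d^2=O(\log d)$.*

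*Proof.* For sufficiency, use Theorem 3.2 with $q=2$ and note that $\Gamma_2\le e^{6d\beta_d^2}$. Conversely, (4.2) and (4.3) with $\sigma=1/R_0$ force $d\beta_d^2/(4+\beta_d^2)=O(\log d)$. Hence $\beta_d\to0$, and the claim follows. ∎

### 4.2. The Case of Lipschitz Hamiltonians

Let $\alpha=\arcsin(w\cdot x)$ denote latitude. For large $d$, the diffusion acts on $\alpha$ as a drift $-\tan\alpha$. A control of size $\beta$ can overcome this drift up to latitude $\arctan\beta$, and the caps beyond that latitude have measure $e^{-dE(\beta)+o(d)}$. We now construct polynomial solutions whose source terms vanish outside slightly larger caps.

*Proof of Theorem 2.2(ii).* Choose $\alpha_1\in(0,\pi/2)$ such that $a_0:=\tan\alpha_1<\beta$ and $-\log\cos\alpha_1>\gamma$. Put $I=[-\alpha_1,\alpha_1]$. For a function $u=y(\alpha)$ we have $|\nabla u|=|y'|$ and

$$
u-\tfrac1d\Delta u=g_d(\alpha):=y+\big(1-\tfrac1d\big)y'\tan\alpha-\tfrac1dy''.
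$$

Write $g_\infty=y+y'\tan\alpha$.

*Step 1: a polynomial profile independent of $d$.* Choose an affine function $a$ with $a'>0$ and $a_0<a<\beta$ on $I$. Let $y$ solve

$$
y''=\frac{1+\sec^2\alpha}{a(\alpha)-\tan\alpha}\,y',\qquad y(0)=0,\quad y'(0)=1.
$$

Then $g_\infty'=(1+\sec^2\alpha)y'+y''\tan\alpha=ay''$. Consequently, on $I$,

$$
y'>0,\qquad y''>0,\qquad a_0<\frac{g_\infty'}{y''}<\beta,\qquad\Big(\frac{g_\infty'}{y''}\Big)'>0.\tag{4.4}
$$

These conditions are open in $C^3(I)$, and polynomials in $\sin\alpha$ are dense in that space. We may therefore replace $y$ by $\varphi(\sin\alpha)$, with $\varphi$ a polynomial of some degree $k$, and retain (4.4). For this fixed $y$ we have $g_d\to g_\infty$ in $C^2(I)$. Thus (4.4) holds with $g_d$ in place of $g_\infty$ for all large $d$.

*Step 2: the Hamiltonian.* The map $y'$ is a diffeomorphism of $I$ onto a compact subinterval of $(0,\infty)$. Define $h_d$ on that interval by

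$$
h_d(y'(\alpha))=g_d(\alpha).
$$

Then $h_d'(y')=g_d'/y''$, so $a_0<h_d'<\beta$ and $h_d''>0$ there. Extend $h_d'$ to a smooth nondecreasing function from $[0,\infty)$ to $[0,\beta]$ that vanishes near zero, and extend $h_d$ by integration. The Hamiltonian $H(\xi)=h_d(|\xi|)$ is smooth, convex and $\beta$-Lipschitz.

Let $u_w=\varphi(w\cdot x)$ and $u_0\equiv h_d(0)$. Then $\mathcal P(u_0)=0$ everywhere, and $\mathcal P(u_w)=0$ wherever $|w\cdot x|\le\sin\alpha_1$.

*Step 3: separation and normalization.* Since $\varphi(0)=g_d(0)+y''(0)/d\ge h_d(y'(0))$,

$$
\varphi(0)-u_0\ge h_d(y'(0))-h_d(0)\ge a_0\big(y'(0)-y'(-\alpha_1)\big)=:D>0.
$$

Here $D$ does not depend on $d$. Moreover $\|u_w-\varphi(0)\|_2\to0$, because $\|w\cdot x\|_2^2=1/(d+1)$. Hence $\|u_w-u_0\|_2>D/2$ for large $d$.

We also have $|u_0|\le|g_d(0)|+\beta y'(0)$. By (2.1), the $\mathcal U$-norms of $u_0$ and $u_w$ are therefore bounded independently of $d$. Apply (4.3) with a fixed $\sigma$ that places them in $B_1$, and set $\varepsilon_0=\sigma D/4$. Lemma 4.1 and (4.1) give

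$$
N(\varepsilon_0;\mathcal P,B_1\cap\Pi_k)\ge\tfrac12(\cos\alpha_1)^{-d}\ge e^{\gamma d}
$$

for all large $d$. ∎

**Remark 4.4.** These Hamiltonians are not polynomials, and some such restriction is necessary. If both $H$ and $u^\star$ are polynomials of bounded degree, then so is $f$. In that case $d^{O(1)}$ exact values determine $f$, and hence $u^\star$ by (2.3). The next result shows that a polynomial Hamiltonian still has the curse under the Sobolev regularity considered in [3].

### 4.3. The Case of the Quadratic Hamiltonian

Let $K$ be the Matérn kernel (B.1) with $\nu>2$. Then $\mathcal U=H^{\nu+d/2}(\mathbb S^d)$, with an equivalent norm [10]. Residuals thus have more than $d/2$ derivatives, which is the regime singled out in [3, Sec. 3.5].

**Theorem 4.5.** *For this kernel and $\mathcal P(u)=u-\frac1d\Delta u-|\nabla u|^2$,*

$$
\lim_{d\to\infty}\frac1d\log N\big(1;\mathcal P,B_{d^{\nu+6}}\big)=\infty .
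$$

*Proof.* Fix $0<s<s'<s''<1$. Constants may depend on these numbers and on $\nu$, and $d$ is taken large. Put $\theta_0=1/d$, $A=200/\sin\theta_0$ and $\rho=\cos2\theta_0$.

*Step 1: a holomorphic local solution.* For $u=U(\theta)$ with $\theta=\arccos(w\cdot x)$, the equation $\mathcal P(u)=0$ reads

$$
U-\tfrac1d\big(U''+(d-1)U'\cot\theta\big)-(U')^2=0.
$$

Substitute $U=A^2+A\psi_z$, where $\psi_z(\theta)=\int_{\theta_0}^\theta(1+z)$. The equation becomes

$$
\frac{z'}{Ad}+2z=G_z:=\frac{\psi_z}A-z^2-\frac{d-1}{Ad}(1+z)\cot\theta.\tag{4.5}
$$

We solve it in the complex triangle

$$
\mathcal D=\{a+ib:\ \theta_0<a<\pi-\theta_0,\ |b|<2(a-\theta_0)\}.
$$

In $\mathcal D$ we have $|\theta-\theta_0|<7.1$ and

$$
|\cot\theta|^2=\frac{\cos^2a+\sinh^2b}{\sin^2a+\sinh^2b}\le\frac1{\sin^2a}\le\Big(\frac A{200}\Big)^2.
$$

Consider the holomorphic functions $z$ on $\mathcal D$ with $\sup|z|\le1/10$. Since $A\ge200$, on this set $\sup|G_z|\le0.06$, and $z\mapsto G_z$ is $\frac14$-Lipschitz in the supremum norm. Define

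$$
(Tz)(\theta)=Ad\int_{\theta_0}^\theta e^{-2Ad(\theta-\zeta)}G_z(\zeta)\,d\zeta,
$$

integrating along the segment. On this segment $\operatorname{Re}(\theta-\zeta)\ge|\theta-\zeta|/\sqrt5$, so the integral operator has norm at most $\sqrt5/2$. Hence $T$ is a contraction of the set into itself. Its fixed point solves (4.5), and the resulting $U$ satisfies $|U-A^2|\le8A$.

The principal branch of $\arccos$ maps the disc $|t|<\rho$ into $\mathcal D$. Indeed, if $t=\cos(a+ib)$, then $|t|^2=\cos^2a+\sinh^2b$. This gives $2\theta_0<a<\pi-2\theta_0$ and $|b|<\sin a<2(a-\theta_0)$. Thus

$$
\Phi(t):=U(\arccos t)=\sum_{j\ge0}a_jt^j
$$

is holomorphic in that disc, with $A^2/2\le|\Phi|\le2A^2$ and $|a_j|\le2A^2\rho^{-j}$.

*Step 2: extension to the sphere.* Let $\Phi_*$ be the Taylor polynomial of $\Phi$ of degree $d^2$. Fix a Gevrey cutoff $0\le\chi\le1$ that is supported in $(-s',s')$, equals one near $[-s,s]$, and satisfies $|\chi^{(j)}|\le C^{j+1}(j!)^2$. Set

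$$
v=\chi\,(\Phi-\Phi_*),\qquad u_w=(\Phi_*+v)(w\cdot x),\qquad u_0=0 .
$$

Then $\mathcal P(u_w)=0=\mathcal P(u_0)$ wherever $|w\cdot x|\le s$. On this set $|u_w|\ge A^2/2$, so $\|u_w\|_2>2$ by (4.1).

*Step 3: the RKHS norm.* The sequence $\rho^{-d^2}$ is bounded. By (2.1) and Lemma B.1(a),

$$
\|\Phi_*(w\cdot x)\|_{\mathcal U}\le CA^2\sum_{j\le d^2}(1+j)^{(1+\nu)/2}\le Cd^{\nu+5}.
$$

On the complex disc $|t|\le s''$ we have $|\Phi-\Phi_*|\le CA^2(s'')^{d^2}$. Let $J=\lceil\nu+(d+1)/2\rceil$. Cauchy's estimates and the Leibniz rule give

$$
\max_{j\le J}\ \sup|v^{(j)}|\le e^{Cd\log d}(s'')^{d^2}.
$$

By rotation invariance we may take $w$ to be the first coordinate vector. The function $V(x)=v(x_1)\prod_{i\ge2}\chi(sx_i)$ is supported in $[-1/s,1/s]^{d+1}$ and equals $v(w\cdot x)$ on the sphere. Lemma B.1(b) gives

$$
\|v(w\cdot x)\|_{\mathcal U}\le e^{Cd\log d}(s'')^{d^2}\to0 .
$$

Hence $u_w\in B_{d^{\nu+6}}$ for large $d$. Lemma 4.1 and (4.1) now yield $N\ge\frac12(1-s^2)^{-d/2}$. Since $s<1$ was arbitrary, the theorem follows. ∎

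### 4.4. The Case of Fully Nonlinear PDEs

The same phenomenon occurs without any gradient term, for operators whose linearizations are uniformly close to the Laplacian.

**Theorem 4.6.** *Suppose (A2) holds, $0<\delta<1$, and $d\ge7$ is odd. There is a smooth convex function $\psi:\mathbb R\to\mathbb R$ with $1-\delta\le\psi'\le1+\delta$ such that the operator $\mathcal P(u)=u-\frac1d\operatorname{tr}\psi(\nabla^2u)$ on $\mathbb S^d$ satisfies*

$$
N\big(1/d;\mathcal P,B_{Cd}\cap\Pi_4\big)\ge\tfrac14\exp\big(\delta^2d/1600\big),
$$

*where $C$ depends only on the kernel.*

The map $X\mapsto\operatorname{tr}\psi(X)$ is convex, and its derivative $\psi'(X)$ has eigenvalues in $[1-\delta,1+\delta]$. So this is a uniformly elliptic Bellman equation, and it satisfies (2.3).

*Proof.* Write $d+1=2\ell$. Let $S$ be a uniformly random orthogonal conjugate of $\operatorname{diag}(I_\ell,-I_\ell)$, and put $z(x)=x\cdot Sx$ and $u_S=z^2$. For tangent vectors $\xi$,

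$$
\nabla z=2(Sx-zx),\qquad\nabla^2z(\xi,\xi)=2\,\xi\cdot S\xi-2z|\xi|^2 .
$$

If $|z|<1$, the plane spanned by $x$ and $Sx$ is $S$-invariant, and $S$ has trace zero on it. Hence $\nabla^2z$ has the eigenvalue $-4z$ in the direction $\nabla z$, and the eigenvalues $2(\pm1-z)$, each with multiplicity $\ell-1$. Since $|\nabla z|^2=4(1-z^2)$, the eigenvalues of $\nabla^2u_S=2\nabla z\otimes\nabla z+2z\nabla^2z$ are

$$
\lambda_0=8-16z^2\ \ (\text{once}),\qquad\lambda_\pm=\pm4z-4z^2\ \ (\ell-1\text{ times each}).
$$

Let $\phi(\lambda)=(1-\lambda)^{3/2}-1+\frac32\lambda$. Because $1-\lambda_\pm=(1\mp2z)^2$, we have

$$
\phi(\lambda_+)+\phi(\lambda_-)=12z^2\qquad\text{for }|z|\le\tfrac12 .
$$

Define $\omega$ by $(\ell-1)(12\omega-8)=d+16(1+\delta)$. For $d\ge7$ we have $0<\omega\le2$. On $|\lambda|\le\delta/4$ put $\psi(\lambda)=\lambda+\omega\phi(\lambda)$. There $\psi''>0$ and $|\psi'-1|\le3\delta/4$. We can therefore extend $\psi$ to a smooth convex function with $1-\delta\le\psi'\le1+\delta$ and $\psi'=1+\delta$ on $[1,\infty)$.

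If $|z|\le s:=\delta/20$, then $|\lambda_\pm|\le\delta/4$ and $\lambda_0\ge1$. Hence

$$
\operatorname{tr}\psi(\nabla^2u_S)=(\ell-1)(12\omega-8)z^2+\psi(8)-16(1+\delta)z^2=d\,z^2+\psi(8).
$$

On this set $\mathcal P(u_S)=\mathcal P(u_0)$, where $u_0\equiv-\psi(8)/d$. Since $8\le\psi(8)\le16$, we have $u_S-u_0\ge8/d$. By (2.1) and $|S\otimes S|=d+1$, both functions lie in $B_{Cd}$.

For fixed $x$, the variable $z$ has the law of $(X-Y)/(X+Y)$, where $X$ and $Y$ are independent $\chi^2_\ell$ variables. Markov's inequality gives

$$
\mathbb P(z>s)\le\mathbb E\exp\Big(\frac{s\,[(1-s)X-(1+s)Y]}{2(1-s^2)}\Big)=(1-s^2)^{\ell/2}.
$$

By symmetry $\mathbb P(|z|>s)\le2\exp(-\delta^2d/1600)$, and Lemma 4.1 applies. ∎

### 4.5. Handling Boundary Conditions

Our last example is posed in the Euclidean unit ball $\Omega\subset\mathbb R^d$, the domain used in [3, Sec. 4.1]. We do not require its Hamiltonian to be convex.

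**Theorem 4.7.** *There are absolute constants $\beta,c>0$ and, for every $d\ge3$, a smooth Hamiltonian $H(x,\xi)$ that is $\beta$-Lipschitz in $\xi$, with the following property. Suppose that the solution of*

$$
u^\star-\tfrac1d\Delta u^\star-H(x,\nabla u^\star)=f\ \text{ in }\Omega,\qquad u^\star=0\ \text{ on }\partial\Omega
$$

*is known to be either zero or $u_w=(1-|x|^2)(1+2w\cdot x)^2$ for some unit vector $w$. Then any algorithm that finds $u^\star(0)$ to within $1/3$, with probability at least $3/4$ for each such solution, needs at least $\frac12e^{cd}$ evaluations of $f$.*

*Proof.* With $s=1-|x|^2$ and $t=w\cdot x$, direct calculation gives

$$
\begin{aligned}
u_w-\tfrac1d\Delta u_w&=g_d(s,t):=(s+2)(1+2t)^2+\tfrac1d\big(16t(1+2t)-8s\big),\\
|\nabla u_w|^2&=Q(s,t):=(1+2t)^2\big[16s^2-16st(1+2t)+4(1-s)(1+2t)^2\big].
\end{aligned}
$$

We have $Q(s,0)=16s^2-4s+4\ge15/4$ and $\partial_tQ(s,0)=64s^2-48s+32\ge23$. So there is an absolute constant $t_0\in(0,1)$ such that $Q\ge1$ and $\partial_tQ\ge1$ on $[0,1]\times[-2t_0,2t_0]$.

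Fix a smooth cutoff $\chi$ that is supported in $(-2t_0,2t_0)$ and equals one on $[-t_0,t_0]$. Define

$$
h\big(s,Q(s,t)\big)=\chi(t)\,g_d(s,t)\qquad\text{for }|t|<2t_0,
$$

and set $h=0$ on the rest of $[0,1]\times\mathbb R$. By the inverse function theorem, $h$ is smooth. Its support and its derivatives are bounded independently of $d$. Thus $H(x,\xi)=h(1-|x|^2,|\xi|^2)$ is smooth and Lipschitz in $\xi$ with an absolute constant, and $H(x,0)=0$.

The zero solution has source term zero, and the source term of $u_w$ vanishes wherever $|w\cdot x|\le t_0$. For $|x|\le1$ and uniform $w$, this condition fails with probability at most $(1-t_0^2)^{(d-1)/2}$ by (4.1). Since $u_w(0)=1$, Lemma 4.1 applies with the seminorm $|u(0)|$. ∎

## 5. Conclusions

For viscous Hamilton–Jacobi equations on the sphere with $\beta$-Lipschitz Hamiltonians, the worst-case number of source evaluations at small tolerance has exponential rate $\frac12\log(1+\beta^2)$. Within Assumption 2.1 this rate does not depend on the regularity class, and polynomial solutions approach it. Kernel collocation attains the rate, so no solver based on point evaluations, neural or otherwise, has a better worst-case exponent on this class.

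A regular solution and the dimension-free stability bounds (2.2) and (2.3) are therefore not enough for tractability. The linearized operator can give large weight to an exponentially small set, and in a nonlinear problem the location of that set depends on the unknown solution. The exact exponents for fully nonlinear, time-dependent and boundary value problems are not determined here.

## Appendix A. A Sampling Inequality for Nonlinear Residuals

The following lemma is an instance of the double sampling argument for approximate interpolation [1].

**Lemma A.1.** *Suppose Assumption 2.1 holds and $f$ is continuous, and write $r_u=\mathcal P(u)-f$. Let $x_1,\dots,x_M$ be independent samples from a Borel probability measure $\pi$ on $\mathbb S^d$. For $R,\tau>0$ and $\eta\in(0,1)$ put*

$$
\delta=\frac CM\Big[\Big(\frac{\kappa R}\tau\Big)^2(d+\log2M)+\log\frac2\eta\Big],
$$

*where $C$ is a sufficiently large absolute constant. With probability at least $1-\eta$, for all $u\in B_R$ and both choices of sign,*

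$$
\pm r_u(x_i)\le0\ \text{ for all }i\quad\Longrightarrow\quad\pi(\pm r_u>\tau)\le\delta .
$$

*Proof.* For a list $X$ of $2M$ points put $|v|_X=\max_{x\in X}|v|_x$. This seminorm depends only on the orthogonal projection of $v$ onto a finite-dimensional subspace of $\mathcal U$. Let $g$ be a standard Gaussian vector in that subspace.

The bounds of Section 2.1 give $\mathbb E|g|_x\le2\kappa_0+\beta\kappa_0\sqrt d\le\kappa\sqrt d$. They also show that $g\mapsto|g|_x$ is $\kappa$-Lipschitz. By Gaussian concentration,

$$
\mathbb E|g|_X\le\kappa\big(\sqrt d+\sqrt{2\log2M}\big).
$$

The dual Sudakov inequality [12, Sec. 3.3] states that a Euclidean ball of radius $R$ can be covered by $\exp\big(C(R\,\mathbb E|g|_X/\tau)^2\big)$ sets of $|\cdot|_X$-diameter at most $\tau/4$. Hence $B_R$ contains a $\tau/4$-net for $|\cdot|_X$ of cardinality at most

$$
\mathcal N=\exp\big(C(\kappa R/\tau)^2(d+\log2M)\big).
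$$

We treat the plus sign. Let $F$ be the event that some $u\in B_R$ has $r_u(x_i)<\tau/2$ for all $i$ and $\pi(r_u>\tau)>\delta$. These conditions are open in $u$, so we may restrict $u$ to a countable dense subset of $B_R$. In particular $F$ is measurable.

Draw an independent second sample $x_1',\dots,x_M'$. Let $F'$ be the event that some $u$ in this subset has $r_u(x_i)<\tau/2$ for all $i$, and $r_u(x_i')>\tau$ for at least $M\delta/2$ indices. Since $M\delta\ge8$, Chebyshev's inequality gives $\mathbb P(F)\le2\mathbb P(F')$.

Now condition on the $2M$ points and interchange each pair $x_i,x_i'$ independently with probability $1/2$. These interchanges preserve the joint law of the two samples, and the net can be chosen before they are made. On $F'$, by (2.2), some element $v$ of the net has $r_v>3\tau/4$ at no point of the first sample and at $M\delta/2$ or more points of the second. For fixed $v$ this has probability at most $2^{-M\delta/2}$. Therefore

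$$
\mathbb P(F)\le2\,\mathcal N\,2^{-M\delta/2}\le\eta/2 .
$$

The minus sign is treated in the same way. ∎

## Appendix B. Bounds for the Matérn Kernel

We use the standard representation

$$
K(x,y)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-|x-y|^2/(4r)}\,r^{\nu-1}e^{-r}\,dr.\tag{B.1}
$$

**Lemma B.1.** *Let $\nu>2$, $n=d+1$ and $J=\lceil\nu+n/2\rceil$.*

*(a) The restriction of $K$ to $\mathbb S^d$ satisfies (A2), and $c_j\ge c(1+j)^{-1-\nu}$ with $c>0$ depending only on $\nu$.*

*(b) For $V\in C_c^\infty(\mathbb R^n)$,*

$$
\big\|V|_{\mathbb S^d}\big\|_{\mathcal U}^2\le(n+1)^J\Big(\|V\|_{L^2(\mathbb R^n)}^2+\sum_{i=1}^n\|\partial_i^JV\|_{L^2(\mathbb R^n)}^2\Big).
$$

*Proof.* (a) Insert $|x-y|^2=2-2\,x\cdot y$ in (B.1), expand the exponential, and substitute $\lambda=1/(2r)$. This gives

$$
c_j=\frac{2^{-\nu}}{\Gamma(\nu)}\int_0^\infty\frac{e^{-\lambda}\lambda^j}{j!}\,\lambda^{-\nu-1}e^{-1/(2\lambda)}\,d\lambda.
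$$

The probability density $e^{-\lambda}\lambda^j/j!$ gives mass at least $1/2$ to $[1/4,4(j+1)]$, which proves the lower bound. Moreover,

$$
\sum_jj(j-1)c_j=\frac1{\Gamma(\nu)}\int_0^\infty(2r)^{-2}r^{\nu-1}e^{-r}dr<\infty .
$$

The same calculation verifies (A2) at any other fixed lengthscale.

(b) By (B.1), the spectral density of $K$ on $\mathbb R^n$ is

$$
\frac{\Gamma(\nu+n/2)}{\pi^{n/2}\,\Gamma(\nu)}\,(1+|\zeta|^2)^{-\nu-n/2}.
$$

With $\hat V(\zeta)=\int V(x)e^{-i\zeta\cdot x}dx$, the squared RKHS norm of $V$ on $\mathbb R^n$ is therefore

$$
\frac{\pi^{n/2}\,\Gamma(\nu)}{(2\pi)^n\,\Gamma(\nu+n/2)}\cdot\frac1{(2\pi)^n}\int|\hat V(\zeta)|^2(1+|\zeta|^2)^{\nu+n/2}\,d\zeta .
$$

The first factor is at most one, and $(1+|\zeta|^2)^J\le(n+1)^J\big(1+\sum_i\zeta_i^{2J}\big)$. The claim follows from Plancherel's identity and the fact that restriction does not increase the RKHS norm. ∎
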